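# Reinforcement Learning for Branching Reasoning Rewards: Tight Logarithmic Rates with Two Correct Continuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Nishikawa and Suzuki (2026) proved that on-policy exploration learns hierarchical reasoning rewards at a polynomial rate. Sampling from the reference policy gives only $(\log n)^{-(\gamma-1)}$, where step $i$ has weight proportional to $i^{-\gamma}$. In their model, every step has exactly one correct continuation. We determine how much of this advantage survives when a step may have two, keeping their assumptions on the individual steps. We construct an example with independent, nearly equal gains on which the optimal expected regret is
$$\Theta\big((\log n)^{-(3\gamma-1)}+\rho^{1-1/\gamma}\big)$$
for every KL strength $\rho\lesssim(\log n)^{-\gamma}$. The lower bound holds for all algorithms, even with a noiseless oracle and a known solution tree, and beam search attains it. In the worst case, we show that a polynomial rate survives exactly when the number of correct partial solutions grows polynomially, and we find its exponent.

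## 1 Introduction

Reinforcement learning (RL) post-training collects its data from the policy being trained. Nishikawa and Suzuki (2026), abbreviated NS, gave a statistical explanation of why this helps on reasoning tasks. In their model, solving one step exposes the next, and an adaptive learner follows the resulting chain of nested regions. With $t$ queries per prompt and weak regularization, the optimal regret is $t^{-(\gamma-1)/(2\gamma+1)}$ up to logarithms. With fixed sampling it is $(\log t)^{-(\gamma-1)}$.

Their hierarchy continues at one maximizer of each reward component, and ties are resolved by a fixed rule. A partial proof, however, can often be continued correctly in several ways. We ask *how far the polynomial rate extends when the hierarchy may continue at two maximizers*.

More correct solutions might seem to make learning easier, since every branch is an instance that NS can solve. But regret is measured against the best branch, and branches can be compared only by following them. We show that this comparison rules out every polynomial rate, even when the gains are independent and no adversary hides the best branch.

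**Contributions.**

1. **An example with an exact rate.** With two continuations per step and i.i.d. gains, every algorithm has regret $\gtrsim(\log t)^{-(3\gamma-1)}+\rho^{1-1/\gamma}$ for $\rho\lesssim(\log t)^{-\gamma}$. At $\rho=0$, on-policy exploration only improves the power of the logarithm from $\gamma-1$ to $3\gamma-1$.
2. **A matching upper bound.** Beam search attains this rate up to a constant factor. The main technical result bounds the cost of pruning at all depths simultaneously.
3. **The boundary of polynomial learnability.** With $k^w$ correct partial solutions at level $k$, the minimax rate is $\widetilde\Theta(t^{-(\gamma-1)/(2\gamma+1+w)})$. With unrestricted binary branching, no algorithm beats fixed sampling by more than a constant factor.

**Related work.** Search in trees with random weights goes back to Karp and Pearl (1983) and Aldous (1992). For equal step weights, a population of size $N$ loses order $(\log N)^{-2}$ per step (Brunet and Derrida, 1997; Bérard and Gouéré, 2010). Pemantle (2009) proved a corresponding lower bound for general search with Bernoulli weights. Appendix C.1 adapts his argument, and Appendix B.3 adapts that of Bérard and Gouéré.

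The closest work is Legrand and Maillard (2024). For time-inhomogeneous branching Brownian motion with horizon $T$, they show that beam search has a transition at $\log N\asymp T^{1/3}$. At and above this scale, for decreasing variance, they compute its value up to $o(T^{1/3})$. That precision does not bound the regret here, because even an error of one step weight at a level $j\ll(\log t)^{3-1/\gamma}$ exceeds the whole target rate. Lemmas 3 and 4 supply the missing estimate. They use log-concavity in the recursion for the maximum, as did Bachmann (2000).

Counting promising regions, as in our worst-case theorem, is standard for continuum-armed bandits (Bubeck et al., 2011). He et al. (2026) bound the regret of beam search for language models through coverage and reward-model error. Ho and Maillard (2022) sample Gibbs measures of branching random walks by querying during generation, whereas our learner must fix its policy after training.

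## 2 Problem Setting

### 2.1 Branching Hierarchical Rewards

Let $\mu$ be uniform on $\Omega=[0,1]^d$. A dyadic cube of depth $q$ has side $2^{-q}$. Fix $\gamma>1$ and an integer zoom depth $\ell$, and put
$$c_i=i^{-\gamma}/\zeta(\gamma),\qquad T_k=\sum_{i>k}c_i\asymp(k+1)^{1-\gamma}.$$

**Definition 1 (Branching hierarchical reward).** The only *cell* of level 1 is $\Omega$. A cell $v$ of level $|v|=i$ is a dyadic cube of depth $(i-1)\ell$ carrying a primitive $g_v:\Omega\to\mathbb R$. Let $\tilde g_v$ be $g_v$ rescaled to $v$ and extended by zero. The cell has one or two *children*. These are cells of level $i+1$ inside $v$, each containing a maximizer of $\tilde g_v$. The reward is $f=\sum_vc_{|v|}\tilde g_v$.

**Assumption 1.** For known constants $\alpha,\lambda>0$ and $c_{\min}\in(0,1)$:

- **(A1)** $g_\Omega\in[0,1]$, $g_v\in[-1,1]$, and the zero extension of $g_v$ is $\alpha$-Hölder with constant $\lambda$ in the sense of NS. In particular, $|g_v(y)-g_v(y')|\le\lambda\|y-y'\|_\infty^{\alpha\wedge1}$.
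- **(A2)** $\max g_v\ge c_{\min}$.
- **(A3)** $\chi:=3^\gamma2^{-(\alpha\wedge1)\ell}\le\min\{1/2,c_{\min}/(8\lambda)\}$.
- **(A4)** $\int g_v\,d\mu=0$ for $v\ne\Omega$.

**Remark.** These are the assumptions of NS with constant zoom depth. The only change is that a second child is allowed.

### 2.2 Regret and Learning Protocol

There are $M$ prompts, each with its own reward. In each of $n$ rounds, a uniformly random prompt arrives and the learner queries a dyadic cube $D$. It observes $Q(D)=\mathbb E_\mu[f\mid D]$ plus conditionally mean-zero $\sigma$-sub-Gaussian noise. It finally outputs a policy $\hat P$ for each prompt. For $\rho\in[0,1]$, let
$$J_\rho(P)=\mathbb E_Pf-\rho\,\mathrm{KL}(P\|\mu),\qquad J^*_\rho=\sup_PJ_\rho(P).$$
The regret $\mathrm{Reg}_\rho(\hat P)$ is the average of $J^*_\rho-J_\rho(\hat P)$ over prompts. We write $t=n/M$.

### 2.3 The Example

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $(0,1/2)^d$ and equal to one on $[1/8,3/8]^d$. Put $\varphi=\psi-\psi(\cdot-\frac12\mathbf 1)$. We assume that $\lambda$ is at least the Hölder constants of $\psi$ and $\varphi$; the lower bounds of NS need a richness condition of the same kind. Since (A3) forces $\ell\ge3$, we can fix two depth-$\ell$ cubes $E_0,E_1\subset[1/8,3/8]^d$.

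**Example 1 (Independent gains).** Fix $0<\varepsilon\le\min\{1-c_{\min},1/(d\ell)\}$. The children of every cell are its rescaled copies of $E_0$ and $E_1$. The primitives are $g_\Omega=a_\Omega\psi$ and $g_v=a_v\varphi$ for $v\ne\Omega$. The *gains* $a_v$ are uniform on $[1-\varepsilon,1]$, independently over cells and prompts.

Every realization satisfies Assumption 1. The *value* of a cell is
$$\mathrm{val}(v)=\sum_{u\supseteq v}c_{|u|}a_u,$$
summed over the cells containing $v$. It equals $Q(v')$ for either child $v'$ of $v$. If $v$ is the deepest cell containing $y$, then $f(y)\le\mathrm{val}(v)$.

Constants $c,C,t_0$, and those implicit in $\lesssim$, depend only on the structural parameters, $\sigma$ and $\varepsilon$. Expectations on Example 1 include the gains. Lower bounds use independent $N(0,\sigma^2)$ noise.

## 3 Beam Search Attains the Optimal Rate

### 3.1 Algorithm

Let $r=\lfloor\frac1{20}\log_2t\rfloor$, $N=2^r$ and $k^*=\lceil(\log t)^{(3\gamma-1)/(\gamma-1)}\rceil$.

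**Algorithm 1** (run separately for each prompt).

1. Set $\mathcal B_1=\{\Omega\}$.
2. For $j=2,\dots,k^*$, estimate the value of every child of a cell in $\mathcal B_{j-1}$ from $\lceil\sqrt t\rceil$ queries. Let $\mathcal B_j$ contain the $N$ best children, or all of them if there are at most $N$.
3. Take the best cell in $\mathcal B_{k^*}$ and its ancestor at level $k'=\min\{k^*,\lceil\rho^{-1/\gamma}\rceil\}$. Output the uniform distribution on a child of that ancestor.

If a prompt arrives too rarely to complete these steps, output $\mu$.

### 3.2 Regret Upper Bound

**Theorem 1.** On Example 1, for all $t\ge t_0$ and $\rho\in[0,1]$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Reg}_\rho(\hat P)\lesssim(\log t)^{-(3\gamma-1)}+\rho^{1-1/\gamma}.$$

**Proof sketch.** After centering the gains, let $V_j$ be the best reward obtainable from a cell of level $j$ onward. A beam of width $e^{CR}$ can compete with any path that never relies on more than $Rc_j$ of future reward. We therefore cap the future reward at $Rc_j$ and bound the value lost.

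Because the weights decrease, the upper tail of $V_j/c_j$ near height $R$ decays faster than the critical exponential rate, by a margin of order $\sqrt{R/j}$. This margin pushes optimal paths away from the cap. Each of the first $O(R^3)$ levels then costs only $O(R^{-3\gamma-2})$. Deeper levels cost $O(Rc_j)$ per block of $R^3$ levels. Both contributions sum to $O(R^{1-3\gamma})$. Appendix B gives the proof.

## 4 Lower Bound for All Algorithms

**Theorem 2.** On Example 1, for all $t\ge t_0$ and $0\le\rho\le c(\log t)^{-\gamma}$, every algorithm satisfies
$$\mathbb E\,\mathrm{Reg}_\rho(\hat P)\gtrsim(\log t)^{-(3\gamma-1)}+\rho^{1-1/\gamma}.$$
This holds even if $\sigma=0$ and the learner knows all cells and the law of the gains.

The proof is in Appendix C.

**Remark (the two obstructions).** The first term is a cost of *search*. Beyond level $(\log t)^3$, the learner cannot inspect enough branches to keep pace with the best one. The second is a cost of *diversity*. The optimal policy weights exponentially many correct solutions by gains that the learner has not seen.

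For fixed $M$, NS reach regret $O(\rho)$ with $\widetilde O(\rho^{-2-1/\gamma})$ queries. In Example 1 this requires $\exp(c\rho^{-1/\gamma})$ queries. Thus the exponential cost that NS prove for fixed sampling applies here to every algorithm.

## 5 Fixed Sampling and the Worst Case: The Remaining Benefit of Exploration

A *fixed-sampling* algorithm draws each response from $\mu$ and may query any dyadic cube containing it.

**Theorem 3.** For $t\ge t_0$ and $\rho\le c(\log t)^{-\gamma}$, the optimal expected regret of fixed-sampling algorithms on Example 1 is $\Theta((\log t)^{-(\gamma-1)})$. The upper bound holds for every reward satisfying Assumption 1.

Next let $W$ be an integer sequence with $W(1)=1$ and $W(k)\le W(k+1)\le2W(k)$. Let $\mathfrak R_W$ be the minimax regret of unrestricted algorithms over rewards with at most $W(k)$ cells at each level $k$. Define
$$H(t)=\max\{k:\ W(k)\,k^{2\gamma+1}\le t\}.$$

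**Theorem 4.** Let $\sigma>0$, $t\ge t_0$ and $\rho\le cH(t)^{-\gamma}$. Uniformly in $W$,
$$H(t)^{-(\gamma-1)}\lesssim\mathfrak R_W\lesssim H(t/\log t)^{-(\gamma-1)}.$$

Both theorems are proved in Appendix D. At $\rho=0$, Theorem 4 gives $\mathfrak R_W=O(t^{-a})$ for some $a>0$ if and only if $W$ is polynomially bounded. The table lists the optimal rates at $\rho=0$. The polynomial entries hold up to logarithms and the others up to constants.

| Reward | Optimal regret |
|---|---|
| One continuation (NS) | $t^{-(\gamma-1)/(2\gamma+1)}$ |
| $W(k)\asymp k^w$, worst case | $t^{-(\gamma-1)/(2\gamma+1+w)}$ |
| Two continuations, independent gains | $(\log t)^{-(3\gamma-1)}$ |
| Two continuations, worst case | $(\log t)^{-(\gamma-1)}$, as for fixed sampling |

## 6 Conclusion

The polynomial rate of NS extends to polynomially many solutions, with a smaller exponent, and in the worst case no further. With two continuations per step and independent gains, on-policy exploration still helps, but at $\rho=0$ only by a factor $\Theta((\log t)^{2\gamma})$.

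**Limitations and future work.** Our upper bounds use tabular estimates and a known zoom depth, and we do not analyze a Transformer critic. Theorem 4 leaves a logarithmic gap for polynomial $W$. The rate on Example 1 for $\rho\gg(\log t)^{-\gamma}$ remains open.

## A Common Preliminaries and Tools

### A.1 Reduction to One Prompt and Geometry

As in NS, it suffices to treat one prompt. For upper bounds, a prompt arrives at least $t/2$ times except with probability $e^{-t/8}$, and $\mu$ has regret at most 2.

For lower bounds, draw the rewards independently. Condition on the arrivals and on the rewards of the other prompts. With probability at least $1/2$, the given prompt receives at most $2t$ queries, so we may assume this budget.

Put $G=\sup f$ and $\Gamma=d\ell\log2$. The uniform distribution on a level-$k$ cell has divergence $(k-1)\Gamma$ from $\mu$. A *path* is a sequence of cells, each a child of the previous one, indexed by level. A *ray* is an infinite path.

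**Lemma 1 (Geometry).** Under Assumption 1:

(a) On a cube of depth $i\ell$, the sum of levels $1,\dots,i$ oscillates by at most $c_{\min}c_{i+1}/4$.

(b) A cell $v\ne\Omega$ contributes to $Q(D)$ only if $D\subsetneq v$.

(c) For every $k$, some level-$k$ cell $v$ has $Q(v)\ge G-3T_{k-1}$.

(d) $G-C\rho^{1-1/\gamma}\le J^*_\rho\le G$. Hence $\mathrm{Reg}_\rho\ge\mathrm{Reg}_0-C\rho^{1-1/\gamma}$.

*Proof.* Level $j\le i$ oscillates by at most $\lambda c_j2^{-(\alpha\wedge1)\ell(i+1-j)}\le\lambda c_{i+1}\chi^{i+1-j}$. Summing and using (A3) gives (a). Part (b) follows from (A4), since dyadic cubes are nested or disjoint.

For (c), we use the lemma "Basic geometry" of NS: if every cell has one child, the reward is maximized at the common point of the cells. Given $y$, apply this to a ray through all cells containing $y$. It yields a point in a level-$k$ cell with reward at least $f(y)$. By (a), $f$ oscillates by at most $3T_{k-1}$ on that cell.

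For (d), use the uniform distribution on the cell from (c) with $k=\lceil\rho^{-1/\gamma}\rceil$. ∎

### A.2 The Underlying Branching Random Walk

In Example 1, let $\bar a=1-\varepsilon/2$ and
$$a^*=\min_{s>0}s^{-1}\log(2\mathbb Ee^{sa}).$$
The function diverges as $s\to0$ and tends to 1 from below as $s\to\infty$. The minimum is therefore attained at some $\eta>0$, and $\bar a<a^*<1$.

Put $X_v=a_v-a^*\in[-1,1]$ and $\Lambda(s)=\log(2\mathbb Ee^{sX})$. Then $\Lambda(\eta)=\Lambda'(\eta)=0$, and $\Lambda''\asymp1$ on $[0,\eta+2]$. *Tilting* a variable by $s$ means reweighting its law by $e^{sx}$. When tilted by $s$, $X$ has mean $\Lambda'(s)$.

Let $S(v)=\sum_{u\supseteq v}c_{|u|}X_u$. Let $V(v)$ be the maximum of $\sum_{i\ge|v|}c_iX_{\xi_i}$ over rays $\xi$ starting at $v$. Writing $v0,v1$ for the children,
$$V(v)=c_{|v|}X_v+\max\{V(v0),V(v1)\},\qquad G=a^*+V(\Omega).\tag{1}$$
We write $V_j$ for $V(v)$ at a fixed cell of level $j$. Note that $|V_j|\le T_{j-1}\le Cjc_j$.

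The *partial sums* of a path starting at level $j$ are the unweighted sums $X_{\xi_j}+\dots+X_{\xi_i}$. Summation by parts shows, for finite and infinite paths, that
$$c_j^{-1}\textstyle\sum_ic_iX_{\xi_i}\ \text{ is a convex combination of the partial sums.}\tag{2}$$
A path is *$R$-confined* if all its partial sums lie in $[-R,R]$. The following estimates are standard.

**Lemma 2.** There is an integer $A_0$ such that the following hold for every cell $v$ and every large integer $R$.

(a) For $y\ge0$, some path from $v$ has a partial sum above $y$ with probability at most $e^{-\eta y}$. In particular, $\Pr(V_j>c_jy)\le e^{-\eta y}$.

(b) An $R$-confined path of $A_0R^3$ cells starts at $v$ with probability at most $e^{-\eta R}$.

(c) An $R$-confined path of $R^3$ cells starts at $v$ with probability at least $e^{-CR}$.

(d) With probability at least $1-Ce^{-j}$, all cells $u$ with $|u|\ge j$ satisfy $V(u)\ge-Cc_{|u|}|u|^{1/3}$.

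*Proof.* Let $\Sigma_m$ be the mean-zero walk whose steps are $X$ tilted by $\eta$. The expected number of $m$-cell paths from $v$ whose increments satisfy a condition $\mathcal A$ is $\frac12\mathbb E[e^{-\eta\Sigma_m};\mathcal A]$. Counting first passages above $y$, and using (2), gives (a).

For large $R$ and $m\ge R^2$, the walk stays in $[-R,R]$ for $m$ steps with probability between $e^{-Cm/R^2}$ and $e^{-cm/R^2}$ (Mogulskii, 1974). The expected count in (b) is thus at most $e^{\eta R-cA_0R}$, which proves (b) for large $A_0$.

The count $Z$ in (c) has $\mathbb EZ\ge e^{-CR}$. Given one counted path, each subtree branching off it contains at most $e^{2\eta R}$ others in expectation. Hence $\mathbb EZ^2\le(1+R^3e^{2\eta R})\mathbb EZ$, and the second-moment inequality gives (c).

For (d), let $|u|=i$ and $R=\lceil i^{1/3}\rceil$. Apply (c) to the descendants of $u$ that are $C'R$ levels deeper, with $C'$ large. Except with probability $\exp(-e^R)$, some path of $i$ cells from $u$ has all partial sums at least $-Ci^{1/3}$. Take a union bound over the $2^{i-1}$ cells of each level $i\ge j$. Concatenating these paths and using (2) gives $V(u)\ge-C\sum_{q\ge0}c_{2^qi}(2^qi)^{1/3}\ge-Cc_ii^{1/3}$. ∎

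## B Proof of Theorem 1

**Proof strategy.** Lemma 3 bounds the decay rate of the tail of $V_j$. Lemma 4 uses it to bound the loss from capping, and Lemma 5 compares beam search with the capped value.

Put $u_j(x)=\Pr(V_j>x)$ and $\Psi(s)=2s-s^2$. By (1),
$$u_j(x)=\mathbb E\,\Psi\big(u_{j+1}(x-c_jX)\big).\tag{3}$$

### B.1 The Tail of the Future Reward

**Lemma 3.** There is an integer $B$ such that, for all $j\ge1$ and all real $h\ge j^{1/3}$, the function
$$y\mapsto e^{(\eta+\sqrt{h/j})\,y}\,u_j(c_jy)$$
is nonincreasing on $[Bh,\infty)$.

*Proof.* Truncate the tree at level $J$, so that $V_J=c_JX$. We prove the claim by backward induction on $j$, with $B$ independent of $J$. Letting $J\to\infty$ then proves the lemma, because $V_j$ has a continuous law. The case $j=J$ is trivial.

Every $u_j$ is log-concave. Indeed, $u_J$ is log-concave, the map $s\mapsto\log\Psi(e^s)$ is increasing and concave on $(-\infty,0]$, and convolution with a uniform density preserves log-concavity (Prékopa, 1973).

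We choose large constants in the order $A,B_1,A_1,B$. If $j<A_1h$, then $|V_j|\le Cjc_j<Bhc_j$ and there is nothing to prove. So assume $j\ge A_1h$, which also gives $h^2\ge A_1$. Put
$$\kappa=\sqrt{h/j}\ge1/h,\qquad\beta=\eta+2\kappa,\qquad m=\lceil A\sqrt{hj}\rceil\le j,\qquad j'=\min\{j+m,J\},\qquad b_i=c_i/c_j.$$

*Reduction to a moment ratio.* With $Y=V_j/c_j$, it suffices to prove
$$\varrho:=\frac{\mathbb Ee^{(\beta+1/h)Y}}{\mathbb Ee^{\beta Y}}<\frac{e^B}2.\tag{4}$$
Suppose that the conclusion fails. By log-concavity, $e^{(\eta+\kappa)y}u_j(c_jy)$ is then nondecreasing on $(-\infty,Bh]$. The probability density proportional to $e^{\beta y}u_j(c_jy)$ thus grows there at exponential rate at least $1/h$. Under this density, $e^{y/h}$ has mean at least $e^B/2$. Integration by parts shows that this mean equals $\beta\varrho/(\beta+1/h)$, contradicting (4).

*A weighted walk.* The maximum of two independent copies of a continuous variable with distribution function $F$ has law $2F\,dF$. Apply this repeatedly to (1). Under a law $\hat{\mathbb P}$, let $Z_{j'}$ be $V_{j'}/c_j$ tilted by $\beta$, and let $X_i$ be independent copies of $X$ tilted by $\beta b_i$. Set
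$$Z_i=Z_{i+1}+b_iX_i\quad(j\le i<j'),\qquad\Pi=\prod_{j<i\le j'}\big(1-u_i(c_jZ_i)\big).$$
Then $\varrho=\hat{\mathbb E}[e^{Z_j/h}\Pi]/\hat{\mathbb E}\Pi$.

Since $1-b_i\asymp(i-j)/j$, the increments satisfy
$$-C\frac{i-j}j\le\hat{\mathbb E}[b_iX_i]=b_i\Lambda'(\beta b_i)\le C\kappa-c\frac{i-j}j,\tag{5}$$
with constants independent of $A$. Hoeffding's lemma and $h^3\ge j$ give
$$\hat{\mathbb E}\,e^{(Z_j-Z_i)/h}\le e^{Cs-cs^2},\qquad s=(i-j)/\sqrt{hj}.\tag{6}$$
The right side is always at most a constant $C_1\ge1$. Choose $A\ge4/\eta$ so that it is at most $1/100$ for $s\ge A$.

By (5), the walk drifts down by at most $CA^2h$ in total, and its variance is at most $m\le2Ah^2$. By Kolmogorov's inequality, we can choose $B_1\ge2$ so that a walk started above $B_1h$ stays above $h$ with probability at least $3/4$. Each factor of $\Pi$ along such a walk is at least $1-e^{-\eta h}$ by Lemma 2(a). For large $A_1$ we have $me^{-\eta h}\le1/3$, and hence
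$$\hat{\mathbb E}\Big[\prod_{j<q\le i}\big(1-u_q(c_jZ_q)\big)\,\Big|\,Z_i\Big]\ge\frac12\qquad\text{if }Z_i\ge B_1h.\tag{7}$$

*Low starting points.* On $\{Z_{j'}<B_1h\}$, run the walk from $j'$ toward $j$ and stop when it first reaches $B_1h$. If it never does, then $e^{Z_j/h}\le e^{B_1}$. Otherwise it stops below $B_1h+1$, and we apply (6) and (7) at the stopping time. Together these give
$$\hat{\mathbb E}[e^{Z_j/h}\Pi;\,Z_{j'}<B_1h]\le2C_1e^{B_1+1}\,\hat{\mathbb E}\Pi.$$

*High starting points.* The event $\{Z_{j'}\ge B_1h\}$ is possible only if $j'=j+m<J$. Apply the induction hypothesis at level $j'$ with height $h/b_{j'}\ge(j')^{1/3}$. Beyond $Bh$, the tail of $V_{j'}/c_j$ decays at rate at least
$$\eta/b_{j'}\ge\eta+\eta A\kappa\ge\beta+2/h.$$
Let $O$ be the overshoot of $V_{j'}/c_j$ above $Bh$, conditioned to be positive, and let $\bar u$ be its tail. The density proportional to $e^{\beta x}\bar u(x)$ on $[0,\infty)$ decays at rate at least $2/h$, so $e^{x/h}$ has mean at most 2 under it. Since $\mathbb Ee^{sO}=1+s\int_0^\infty e^{sx}\bar u(x)\,dx$ and $\beta\ge2/h$, we get $\mathbb Ee^{(\beta+1/h)O}\le3\,\mathbb Ee^{\beta O}$.

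For $B\ge B_1$ it follows that $\hat{\mathbb E}[e^{Z_{j'}/h}\mid Z_{j'}\ge B_1h]\le3e^B$. By (6) and (7),
$$\hat{\mathbb E}[e^{Z_j/h}\Pi;\,Z_{j'}\ge B_1h]\le0.03\,e^B\,\hat{\mathbb P}(Z_{j'}\ge B_1h)\le0.06\,e^B\,\hat{\mathbb E}\Pi.$$

Thus $\varrho\le2C_1e^{B_1+1}+0.06\,e^B$, which gives (4) for large $B$. ∎

### B.2 The Cost of Capping

Let $C_0$ be a large integer constant. For a large integer $h$, put
$$R=(2B+1)h,\qquad j_0=C_0h,\qquad k=\lfloor h^3/C_0\rfloor.$$
Define $\bar V=V$ at levels $k$ and deeper. For $j_0\le|v|<k$, set
$$\bar V(v)=\min\big\{Rc_{|v|},\ c_{|v|}X_v+\max\{\bar V(v0),\bar V(v1)\}\big\}.$$
For $|v|<j_0$, use the same recursion without the cap.

**Lemma 4.** $\mathbb E[V(\Omega)-\bar V(\Omega)]\le Ch^{1-3\gamma}$.

*Proof.* Let $w_j(x)=\Pr(\bar V_j>x)$. These functions satisfy (3) for $x<Rc_j$. Put
$$p=2\gamma+2,\qquad\Phi(y)=\big((y-2Bh)_+/h\big)^p,$$
so that $\Phi(R)=1$. We show by backward induction on $j_0\le j\le k$ that
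$$w_j(c_jy-\Delta_j)\ge(1-\Phi(y))\,u_j(c_jy)\quad\text{for all }y,\qquad\Delta_j=C(k-j)h^{-3\gamma-2}.\tag{8}$$
This is clear for $j=k$, and whenever $y\ge R$ or $u_j(c_jy)=0$.

*One step.* In the remaining case, let $X'$ have the law of $X$ reweighted by $\Psi(u_{j+1}(c_jy-c_jX))$. Put $y'=(y-X')c_j/c_{j+1}$. The function $\Psi$ is increasing on $[0,1]$, and $\Psi(\theta s)\ge\theta\Psi(s)$ for $\theta\in[0,1]$. Hence (3) and the induction hypothesis give
$$w_j(c_jy-\Delta_{j+1})\ge\big(1-\mathbb E\Phi(y')\big)\,u_j(c_jy).\tag{9}$$

*Drift away from the cap.* Put $\kappa=\sqrt{h/j}$, so that $\sqrt{C_0}/h\le\kappa\le1/\sqrt{C_0}$. We have
$$y'-y\le-X'+CR/j\le-X'+C\kappa^2\le2.$$
If $y<2Bh-2$, then $\Phi(y')=0$. Otherwise $|y'-y|\le2$ and $y'\ge Bh$.

Composing with $\Psi$ multiplies the logarithmic derivative of a function $u$ by $(2-2u)/(2-u)\ge1-u$. By Lemmas 2(a) and 3, $\Psi(u_{j+1}(c_{j+1}\,\cdot))$ therefore decays at rate at least $\eta+\kappa/2$ beyond $Bh$, for large $h$. So $X'$ stochastically dominates $X$ tilted by $\eta+\kappa/2$, and $\mathbb EX'\ge c\kappa$. For large $C_0$, this gives $\mathbb E[y'-y]\le-c\kappa/2$.

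With $z=(y-2Bh)_+$, Taylor's formula yields
$$h^p\big(\mathbb E\Phi(y')-\Phi(y)\big)\le-c'\kappa z^{p-1}+C(z+2)^{p-2},$$
with constants independent of $C_0$. The right side is always at most $C\kappa^{-2\gamma}$. It is nonpositive for $z\ge h/2$, because $\kappa h\ge\sqrt{C_0}$. For $z<h/2$ we have $\Phi(y)\le1/2$. Thus (9) implies, for all $y<R$,
$$w_j(c_jy-\Delta_{j+1})\ge\big(1-2\delta_j\mathbf 1_{\{y\ge Bh\}}\big)(1-\Phi(y))\,u_j(c_jy),\tag{10}$$
where $\delta_j=Ch^{-p}\kappa^{-2\gamma}=Cj^\gamma h^{-3\gamma-2}\le Ch^{-2}$.

*Converting the loss into a shift.* Apply (10) at $y-s$, with $s=4\delta_j/\eta$. If $y-s\ge Bh$, Lemma 3 gives $u_j(c_j(y-s))\ge e^{4\delta_j}u_j(c_jy)$, which absorbs the factor $1-2\delta_j$. Otherwise that factor is absent. Since $u_j$ and $1-\Phi$ are nonincreasing, (8) follows with
$$\Delta_j-\Delta_{j+1}=4c_j\delta_j/\eta=Ch^{-3\gamma-2}.$$

*The first $j_0$ levels.* By (8), $\bar V_{j_0}+\Delta_{j_0}$ stochastically dominates $\min\{V_{j_0},2Bhc_{j_0}\}$. The root value is a nondecreasing function of the independent level-$j_0$ values, and it commutes with a common shift of them. Let $\xi$ be the optimal ray for $V$, and put $Y_i=V(\xi_i)/c_i$. Then
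$$\mathbb E[V(\Omega)-\bar V(\Omega)]\le\Delta_{j_0}+2\Pr(Y_{j_0}>2Bh),\qquad\Delta_{j_0}\le Ch^{1-3\gamma}.$$

It remains to bound the probability. Put $\theta_i=1-c_{i+1}/c_i\asymp1/i$. By (1), $Y_i=X_{\xi_i}+(1-\theta_i)Y_{i+1}$. Hence $|Y_{i+1}-Y_i|\le C$ and
$$\sum_{i<j_0}X_{\xi_i}+Y_{j_0}=Y_1+\sum_{i<j_0}\theta_iY_{i+1}.$$
Apply Lemma 2(d) from level $\lceil\sqrt h\rceil$. Except with probability $Ce^{-\sqrt h}$, the negative terms on the right total at least $-C\sqrt h$. If $Y_{j_0}>2Bh$, each of the last $ch$ terms is at least $c$, so the right side is at least $c'h$.

By (2), the left side is a convex combination of partial sums from the root. Lemma 2(a) therefore gives $\Pr(Y_{j_0}>2Bh)\le Ce^{-\sqrt h}$. ∎

### B.3 From the Capped Value to Beam Search

First consider beam search with exact values. Let $\overline S_j$ and $\underline S_j$ be the largest and smallest values of $S$ on $\mathcal B_j$. Use the parameters of Appendix B.2 with $h=\lfloor r/C_2\rfloor$, where $C_2$ is a large constant.

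**Lemma 5.** With probability at least $1-k^*e^{-\sqrt N}$, we have $\overline S_{k^*}\ge\bar V(\Omega)-Ch^{1-3\gamma}$.

*Proof.* Fix $\delta>0$ with $\Pr(X\ge\delta)>0$, and put $s=\lceil2^{\gamma+1}R/\delta\rceil$. Call a cell *fertile* if one of its children starts a path of $s$ cells with $X\ge\delta$, followed by an $R$-confined path of $R^3$ cells. By Lemma 2(c), this has probability at least $e^{-CR}$.

Choose $C_2$ so that $e^{-CR}\ge N^{-1/2}$ and $r\ge\max\{s,j_0,\gamma R/\delta\}$. For $j>r$, the beam $\mathcal B_j$ has $N$ cells and depends only on levels up to $j$. With the stated probability, all these beams contain a fertile cell. We work on this event.

*A fertile path keeps pace.* Let $v$ be fertile at level $j>r$, with path $\xi$. Then
$$S(\xi_i)+Rc_{i+1}\ge S(v)+Rc_{j+1}\qquad(j<i\le j+R^3).$$
During the first $s$ steps, the left side increases by at least $c_i(\delta-\gamma R/i)\ge0$ per step. Afterwards, (2) gives $S(\xi_i)-S(v)\ge(2^{-\gamma}s\delta-R)c_{j+1}\ge Rc_{j+1}$.

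It follows that
$$\overline S_i+Rc_{i+1}\ge\underline S_j+Rc_{j+1}\qquad(r<j\le i\le j+R^3).\tag{11}$$
To see this, take the last $q\in[j,i]$ with $\underline S_q+Rc_{q+1}\ge\underline S_j+Rc_{j+1}$. The path of a fertile cell in $\mathcal B_q$ lies strictly above the beam minimum at levels $q+1,\dots,i$, so it is never discarded.

*Shallow levels.* Let $\xi$ now follow the maximizing child in the recursion for $\bar V$. Then $S(\xi_j)+\bar V(\xi_{j+1})\ge\bar V(\Omega)$ for all $j$. Hence
$$S(\xi_j)+Rc_{j+1}\ge\bar V(\Omega)\qquad(j_0\le j\le k-2).$$
Either $\xi$ survives to level $k-2$, or it is discarded at a level $j>r$ with $\underline S_j\ge S(\xi_j)$, and (11) applies. In both cases, $\overline S_{k-2}\ge\bar V(\Omega)-Rc_{k-1}$.

*Deep levels.* By induction on $i\le r$, the beam $\mathcal B_{j+i}$ contains $2^i$ cells with $S\ge\overline S_j-ic_j$. In particular, $\underline S_{j+r}\ge\overline S_j-rc_j$. Together with (11), this gives $\overline S_{j+i}\ge\overline S_j-rc_j$ for all $i\le R^3$. Summing over blocks of length $R^3\ge k$ yields $\overline S_{k^*}\ge\overline S_{k-2}-Crc_k$.

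Finally, $(R+r)c_k\asymp h^{1-3\gamma}$. ∎

**Proof of Theorem 1.** Algorithm 1 uses at most $2Nk^*\lceil\sqrt t\rceil\le t/2$ queries per prompt. By sub-Gaussian concentration, all its estimates are $t^{-1/5}$-accurate except with probability $O(1/t)$.

In the exact search, two given candidates at level $j$ have values within $2t^{-1/5}$ with conditional probability at most $4t^{-1/5}/(\varepsilon c_j)$. A union bound over at most $4N^2k^*$ pairs shows that the noisy and exact searches agree except with probability $O(t^{-1/20})$.

When they agree, (1) bounds the regret by
$$V(\Omega)-\overline S_{k^*}+2T_{k'}+\rho\Gamma k'.$$
Otherwise the regret is at most $2+\rho\Gamma k'$. Lemmas 4 and 5, $h\asymp\log t$, and the definition of $k'$ complete the proof. ∎

## C Proof of Theorem 2

We strengthen the oracle so that a query $D$ reveals, from the root downward, the gains of all cells containing $D$. These determine $Q(D)$ by Lemma 1(b). At most $2t$ cells are revealed per level. The revealed set is closed under taking ancestors. So when a cell is about to be revealed, its whole subtree is independent of the history.

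### C.1 The Search Obstruction

Draw $y\sim\hat P$ and, by a fixed rule, choose a ray $\xi$ through all cells containing $y$. Then $f(y)\le a^*+\sum_ic_iX_{\xi_i}$. Reveal $\xi$ as well, so that at most $3t$ cells are revealed per level.

Put $R=\lceil3\eta^{-1}\log t\rceil$ and $m=A_0R^3$. Call a cell *slow* if every ray from it has no partial sum above $R$, and has a partial sum below $-R$ within its first $m$ cells. By Lemma 2(a,b), a newly revealed cell fails to be slow with probability at most $2t^{-3}$. Hence all $\xi_i$ with $i\le t$ are slow with probability at least $1-6/t$.

Let $k=Am$ for a large integer constant $A$. Starting at level $k$, cut $\xi$ into segments, ending each as soon as its sum falls below $-R$. Up to level $t$, every segment has at most $m$ cells and has partial sums at most $R$. The first $q$ centered gains from level $k$ therefore sum to at most $2R-Rq/m$.

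Apply (2) to the increments $X_{\xi_i}+R/m$. For large $t$,
$$\sum_{i\ge k}c_iX_{\xi_i}\le2Rc_k-\frac Rm\sum_{k\le i\le t}c_i+T_{\lfloor t\rfloor}\le Rc_k\,(3-2^{-\gamma}A).$$
On the other hand, Lemma 2(d) gives $V(\xi_k)\ge-C(AA_0)^{1/3}Rc_k$ except with probability $Ce^{-k}$. Replacing the part of $\xi$ from level $k$ by the best ray from $\xi_k$ shows that
$$G-f(y)\ge Rc_k\big(2^{-\gamma}A-3-C(AA_0)^{1/3}\big)\ge Rc_k$$
for large $A$. Since $G-f(y)\ge0$ always,
$$\mathbb E\,\mathrm{Reg}_0(\hat P)\gtrsim(\log t)^{1-3\gamma}.\tag{12}$$

### C.2 The Diversity Obstruction

Let $\rho>0$ and put
$$K=\rho^{-1/\gamma},\qquad\beta_i=c_i/\rho,\qquad e_i=\beta_i\bar a+\log2-\Gamma.$$
Let $k_0$ be the last level with $\beta_i\ge2\Gamma$, and let $k_1$ be the last with $e_i\ge0$. Since $\bar a\ge5/6$, $\Gamma\ge3\log2$ and $K$ is large, we have $k_0\asymp k_1-k_0\asymp K$. Define
$$\mathcal E(v)=\sum_{u\supseteq v}(\beta_{|u|}a_u-\Gamma),\qquad F=\log\sum_{|v|=k_0}e^{\mathcal E(v)}.$$

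*A policy that knows the gains.* Choose a level-$k_0$ cell with probability $e^{\mathcal E(v)-F}$. At each level $k_0<i\le k_1$, choose a child with probability proportional to $e^{\beta_ia}$. Finally, sample uniformly from a fixed child of the last cell.

By the chain rule for entropy, the first choice contributes $F$ to $J_\rho/\rho$. Step $i$ contributes, in expectation,
$$\mathbb E\log(e^{\beta_ia}+e^{\beta_ia'})-\Gamma=e_i+\mathbb E\log\cosh\frac{\beta_i(a-a')}2\ge e_i+c,$$
where $a,a'$ are independent gains. Hence
$$\mathbb EJ_\rho^*/\rho\ge\mathbb EF+\sum_{k_0<i\le k_1}e_i+cK.\tag{13}$$

*The learner.* We may assume $\hat P\ll\mu$, since otherwise the regret is infinite. Almost every $y$ has a deepest cell $v(y)$. Put
$$\Xi(v)=\sum_{u\supseteq v,\ |u|>k_0}\Big(\beta_{|u|}a_u+\mathbf 1_{\{u\text{ unrevealed}\}}\log2-\Gamma+\frac3{|u|}\Big).$$
The Gibbs variational inequality, $f\le\mathrm{val}(v(\cdot))$ and $\mu(v)=e^{-(|v|-1)\Gamma}$ give
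$$J_\rho(\hat P)/\rho\le\mathbb E_{\hat P}\,\Xi(v(y))+\Gamma+\log\sum_ve^{\mathcal E(v)-\Xi(v)}.\tag{14}$$

Each level $i\le k_0$ contributes at most $e^F$ to the sum in (14), because $\mathcal E$ increases along paths there. For $|v|=i>k_0$, let $U(v)$ count the unrevealed cells in the sum defining $\Xi(v)$. Group the level-$i$ descendants of a fixed level-$k_0$ cell by their deepest revealed ancestor. Each group has $\sum2^{-U(v)}\le1$, and there are at most $3ti$ groups. So level $i$ contributes at most $3ti\,((k_0+1)/i)^3e^F$. The logarithm in (14) is therefore at most $F+C\log(tK)$.

Given the history and $y$, an unrevealed level-$i$ term of $\Xi$ has mean $e_i+3/i$. A revealed term is at most $e_i+3/i$, because $\beta_i(1-\bar a)\le\Gamma\varepsilon\le\log2$. Also, $e_i+3/i<0$ for $i\ge CK$. Thus
$$\mathbb E\,\mathbb E_{\hat P}\,\Xi(v(y))\le\sum_{i>k_0}(e_i+3/i)_+\le\sum_{k_0<i\le k_1}e_i+C.$$
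Subtracting (14) from (13) gives
$$\mathbb E\,\mathrm{Reg}_\rho(\hat P)\ge\rho\big(cK-C\log(tK)\big)\gtrsim\rho^{1-1/\gamma}\tag{15}$$
when $\rho\le c(\log t)^{-\gamma}$ with a small enough constant.

### C.3 Conclusion

If $\rho^{1-1/\gamma}$ is below a small multiple of $(\log t)^{1-3\gamma}$, use (12) and Lemma 1(d). Otherwise use (15). ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 3

*Lower bound.* Let $k=\lceil\log_2t\rceil+1$. The level-$k$ cells have total volume at most $4^{-(k-1)}$. With probability at least $1/2$, independently of the gains, no response for the given prompt falls in them. By Lemma 1(b), the output is then independent of the gains at levels $k$ and deeper.

Put $G_0=\mathbb E\max_{|v|=k-1}\mathrm{val}(v)$. On this event the expected reward is at most $G_0+\bar aT_{k-1}$, whereas $\mathbb EG\ge G_0+a^*T_{k-1}+\mathbb EV_k$. Lemma 2(d) gives $\mathbb EV_k\ge-Ck^{1/3}c_k$, and $k^{1/3}c_k=o(T_{k-1})$. Since $a^*>\bar a$, Lemma 1(d) finishes the proof.

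*Upper bound.* Take the largest $k$ with $2^{d\ell(k-1)}\le\sqrt t$, and always query depth $(k-1)\ell$. Except with probability $O(1/t)$, every cube receives at least $\sqrt t/2$ queries and its average is estimated within $t^{-1/5}$. Output the uniform distribution on the empirically best cube. By Lemma 1(c), the expected regret is at most $3T_{k-1}+\rho\Gamma k+O(t^{-1/5})$. ∎

### D.2 Proof of the Upper Bound of Theorem 4

Let $D$ be a cube of depth $i\ell$ inside a level-$i$ cell. Consider the statistic $\max_{D'}Q(D')-Q(D)$, where $D'\subset D$ ranges over cubes of depth $(i+1)\ell$.

If $D$ is not a cell, Lemma 1(a) bounds this statistic by $\frac14c_{\min}c_{i+1}$. If $D$ is a cell, (A1)–(A3) give $\tilde g_D\ge\frac78c_{\min}$ on its children. By Lemma 1(a,b), the statistic is then at least $\frac58c_{\min}c_{i+1}$.

Estimates of accuracy $c_{\min}c_k/16$ therefore identify all cells up to level $k$, one level at a time. With failure probability $1/t$, this takes $O(W(k)k^{2\gamma+1}\log t)$ queries. For $k=\lfloor cH(t/\log t)\rfloor$ with $c$ small, that is at most $t/2$.

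Output the uniform distribution on the best estimated level-$k$ cell. Output $\mu$ if $k=0$ or the budget runs out. For $k\ge1$, Lemma 1(c) bounds the expected regret by $C(k^{1-\gamma}+\rho k+1/t)\lesssim k^{1-\gamma}$. For $k=0$ the claim is trivial. ∎

### D.3 Proof of the Lower Bound of Theorem 4

*Hard family.* Let $k=A(H(t)+1)$ for a large integer $A$, so that $W(k)k^{2\gamma+1}\ge At$. Fix a tree with $W(i)$ cells at each level $i\le k$, using copies of $E_0,E_1$ as children. At levels before $k$, use the primitive $c_{\min}\psi$ at the root and $c_{\min}\varphi$ elsewhere.

From each level-$k$ cell, continue along a single hidden path, in the manner of the two-choice family of NS. Its level-$i$ primitive is $\omega_ic_{\min}\varphi$, with independent fair signs. The child is the copy of $E_0$ if $\omega_i=1$, and of $E_0+\frac12\mathbf 1$ otherwise. Call this reward $f_0$, and note that $f_0\le c_{\min}$.

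Choose one hidden path $\xi$ uniformly. Raise its amplitude from $c_{\min}$ to 1 at levels $2k$ and deeper, obtaining $f$. Every response outside $\xi_{2k}$ loses at least $(1-c_{\min})T_{2k-1}$.

Append one query, the cube of depth $(2k-1)\ell$ containing a draw from $\hat P$. Say that the run *hits* if some query is contained in $\xi_{2k}$. By Lemma 1(b), the runs on $f$ and $f_0$ agree until a hit. We show that a hit has probability at most $0.3$ under $f_0$.

*Cost of one block.* Put $m=\lfloor\sigma^2/(600c_k^2)\rfloor$. For $j\in\{k,k+6,k+12,\dots\}$ with $j\le3k/2$, consider the first $m$ queries contained in $\xi_j$, or all of them if there are fewer. Call $j$ *costly* if at most $m/2$ of these lie in $\xi_{j+6}$ and none lies in $\xi_{2k}$.

Consider the experiment whose oracle omits levels $j$ and deeper of $\xi$. Its queries are independent of the signs $\omega_j,\omega_{j+1},\dots$ of $\xi$. A query in $\xi_j$ thus lies in $\xi_{j+i}$ with conditional probability at most $2^{-i}$. In this experiment, $j$ fails to be costly with probability at most $2^{-5}+m2^{-k/2}\le0.05$.

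The omitted part of such a query's mean has second moment at most $c_k^2\sum_{i\ge0}(2i+1)2^{-i}=6c_k^2$. Other queries are unaffected, by Lemma 1(b). Stop at the $m$-th query in $\xi_j$. By the chain rule, the joint law of the signs and the stopped transcript has KL divergence at most $3mc_k^2/\sigma^2\le1/200$ from its law under $f_0$. By Pinsker's inequality, $j$ is costly under $f_0$ with probability at least $0.9$.

*Counting queries.* There are at least $k/12$ indices $j$. By Markov's inequality, at least half are costly with probability at least $0.8$. If the run hits, each costly $j$ accounts for at least $m/2$ queries contained in $\xi_j$ but not in $\xi_{j+6}$. These sets of queries are disjoint, so $\xi_k$ then contains at least $km/48\gtrsim k^{2\gamma+1}$ queries.

Under $f_0$, however, the choice of $\xi$ is independent of the run. With probability at least $0.9$, the cell $\xi_k$ contains at most $30t/W(k)\le30k^{2\gamma+1}/A$ queries. For large $A$ the two counts are incompatible, so a hit has probability at most $0.3$.

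Thus $\mathbb E\,\mathrm{Reg}_0\gtrsim T_{2k-1}\asymp H(t)^{1-\gamma}$. Lemma 1(d) extends the bound to $\rho\le cH(t)^{-\gamma}$. ∎
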